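# Locating the Threshold of Spectral Clustering via the Spectral Gap of the Giant Component

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines (i) the spectral gap of the giant component of a sparse random graph and (ii) the threshold at which normalized spectral clustering recovers the two blocks of a Stochastic Blockmodel. For the Erdős–Rényi graph with fixed mean degree $d>1$, the gap was known up to constant factors. We show that it is $(1+o(1))\,\kappa(d)^2/\log^2 n$, where
$$\kappa(d)=\sqrt2\int_0^\infty\big(d-\log d-t^2-e^{-t^2}\big)_+^{1/2}\,dt .$$
The formula persists for all $d=o(\log n)$. At $d=c\log n$ it gives way to an explicit step function of $c$.

The second part of the paper computes the eigenvalue created by the blocks. If it lies below the level above, spectral clustering labels almost every node of the giant component correctly. If it lies above, one of the two clusters has only $o(n)$ nodes. The same comparison gives the exact exponent of the number of eigenvectors that a spectral embedding needs in order to contain the blocks.

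## 1 Introduction

Normalized spectral clustering splits a graph by running $k$-means on the leading eigenvectors of the Laplacian of its largest component [22, 19]. Under the Stochastic Blockmodel it is consistent for dense graphs [20], and it attains the limit of exact recovery [7]. Those results concern connected graphs. In sparser graphs the leading eigenvectors tend to concentrate on small trees [23, 1]. Modified matrices avoid this effect [16, 4, 9]. For the original algorithm, however, the boundary between success and failure has not been located.

The obstacle is present even without blocks, because the spectral gap of the giant component of $G(n,d/n)$ has not been determined. The gap tends to one when $d\ge(\frac12+\delta)\log n$, and the constant $\frac12$ is optimal [13]. It tends to zero for bounded $d$ [6]. For fixed $d>1$, the mixing time results of Fountoulakis and Reed [12] and of Benjamini, Kozma and Wormald [2] give the order $\log^{-2}n$, and [8] finds the order of the mixing time near criticality. To our knowledge, no leading constant has been proved.

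A related line of research studies the limiting spectral density near zero. Tails of the form $\exp(-\mathrm{const}/\sqrt\lambda)$ were derived non-rigorously in [5] and, from the tree recursion for the normalized Laplacian, in [21]. For the unnormalized Laplacian of subcritical graphs, the exponent $1/2$ was proved in [15].

This paper finds the constant in the gap and the threshold of the algorithm. Both depend on the following objects. The term "dangling" is from Zhang and Rohe [23], who used disjoint dangling sets to produce small eigenvalues.

**Definition 1.1.** A set of nodes is **dangling** if it induces a tree and a single edge leaves it. Its root is the node incident to that edge. For a function $f$ on a rooted tree $T$, let $f^\uparrow(i)$ be the value at the parent of $i$, with $f^\uparrow(\text{root})=0$. The **length** $\ell(T)$ is given by
$$\ell(T)^2=\max_{f\ne0}\frac{2\sum_i f(i)^2}{\sum_i (f(i)-f^\uparrow(i))^2}.$$

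The proof has five steps.

1. A dangling tree creates an eigenvalue of about $\ell(T)^{-2}$ (Lemma 3.1).
2. Trees of length at least $L$ have frequency $e^{-(1+o(1))\kappa(d)L}$ (Theorem 3.2).
3. These trees determine the bottom of the spectrum from the third eigenvalue on (Theorem 3.6).
4. The blocks create an eigenvalue that can be computed from a sum rule for effective resistances (Proposition 4.2).
5. The smaller of the two eigenvalues decides the output of the algorithm (Theorems 4.3 and 4.4).

Section 5 works out examples, and Section 6 states what remains open. All proofs are in the Appendix.

## 2 Notation

**Model notation.** The $n$ nodes form two blocks $V_+$ and $V_-$ of size $n/2$, and $\sigma=\pm1$ on $V_\pm$. Edges of $G$ are independent. Their probability is $p=2(1-\eta)d/n$ within a block and $q=2\eta d/n$ across blocks, where $0<\eta\le\frac12$. Thus $d$ is the mean degree and $\eta$ is the fraction of crossing edges. The case $\eta=\frac12$ is $G(n,d/n)$. We consider two regimes.

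- **Sublogarithmic:** $\liminf d>1$, $d=o(\log n)$ and $\eta=n^{-o(1)}$.
- **Logarithmic:** $d=c\log n$, with $c>0$ and $\eta$ fixed.

Put $a=d-\log d$, and let $\xi\in(0,1)$ solve $\xi=e^{-d(1-\xi)}$. We write $\kappa=\kappa(d)$ for the integral in the abstract.

**Graph notation.** Let $A$ and $D$ be the adjacency and degree matrices, $\mathcal C$ the largest component, and $\mathcal C_\pm=\mathcal C\cap V_\pm$. For a node set $W$, let $\mathrm{vol}(W)=\sum_{i\in W}\deg(i)$, and let $\partial W$ be the set of edges leaving $W$. Define
$$\mathcal E(f)=\sum_{\{i,j\}\in E}(f(i)-f(j))^2,\qquad \lambda(W)=\min_{f\neq0,\ \operatorname{supp}f\subset W}\frac{\mathcal E(f)}{\sum_i\deg(i)f(i)^2}.$$

**Notation for spectral clustering.** On $\mathcal C$, the symbols $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $\|\cdot\|_1$ refer to the probability measure $\omega(i)=\deg(i)/\mathrm{vol}(\mathcal C)$. The Laplacian $\mathcal L=I-D^{-1}A$ of $\mathcal C$ satisfies $\langle f,\mathcal Lf\rangle=\mathcal E(f)/\mathrm{vol}(\mathcal C)$. It has eigenvalues $0=\lambda_1<\lambda_2\le\cdots$ and orthonormal eigenvectors $v_1,v_2,\dots$.

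*Spectral clustering* returns an optimal 2-means partition of the numbers $v_2(i)$, $i\in\mathcal C$. The share of the labels captured by the first $K$ eigenvectors is
$$\mathrm{ov}_K=\sum_{k=2}^K\langle v_k,\sigma\rangle^2\in[0,1].$$

Limits of random quantities are in probability, and "whp" means with probability tending to one. A statement about a function $f$ refers to an arbitrary sequence $f=f_n$, which may depend on the graph.

## 3 Dangling trees and the bottom of the spectrum

### 3.1 Long trees have an explicit exponential cost.

**Lemma 3.1.** *Let $W$ induce a tree $T$, rooted at a node incident to $\partial W$. Then*
$$\lambda(W)^{-1/2}\le\ell(T)+1\qquad\text{and}\qquad\lambda(W)\ge1-\cos\frac{\pi}{2|W|}.$$
*If $W$ is dangling, then $\lambda(W)^{-1/2}\ge\ell(T)-1$. If $W$ is a dangling path rooted at one end, the cosine bound is an equality.*

A *family* is a set of rooted trees, each labelled by $\{1,\dots,m\}$ for some $m$, that is closed under relabelling. Its *weight* is
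$$Z(\mathcal T)=\sum_{T\in\mathcal T}\frac{e^{-a|T|}}{|T|!}.$$
For trees of the sizes that matter here, the expected number of dangling copies in $G$ is $n^{1+o(1)}Z(\mathcal T)$.

**Theorem 3.2.** *If $\liminf d>1$ and $L\to\infty$, then*
$$Z\{T:\ell(T)\ge L\}=\exp\{-(1+o(1))\,\kappa L\}.$$
*The same holds under the restriction $|T|\le CL$, for a large enough constant $C$.*

Paths alone would give the constant $\pi a/\sqrt8$, which is the integral $\kappa$ without its term $e^{-t^2}$. For bounded $d$, the dominant trees are therefore not paths. They carry side branches, which add volume and can take exponentially many shapes.

### 3.2 The trees set every small eigenvalue after the second.

**Definition 3.3.** For a fixed $x\in[0,1)$, the **noise level** is
$$\Lambda_x=\begin{cases}\Big(\dfrac{\kappa}{(1-x)\log n}\Big)^2&\text{in the sublogarithmic regime,}\\[3mm]1-\cos\dfrac{\pi}{2g},\quad g=\max\Big\{1,\Big\lfloor\dfrac{1-x}{c}\Big\rfloor\Big\}&\text{in the logarithmic regime.}\end{cases}$$
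In the logarithmic regime we always exclude the jumps, that is, we assume $(1-x)/c\notin\{2,3,\dots\}$.

**Proposition 3.4.** *For every $\epsilon>0$ there is $\epsilon'>0$ such that whp $\mathcal C$ contains $n^{x+\epsilon'}$ disjoint, pairwise non-adjacent sets $W$ with $\lambda(W)\le(1+\epsilon)\Lambda_x$.*

The converse must rule out every other function, including those spread over the whole graph.

**Proposition 3.5.** *For every $\epsilon\in(0,1)$ there is $\epsilon'>0$ such that whp some set $B$ with $|B|\le n^{x-\epsilon'}$ has the following property. If $\|f\|=1$, $f$ vanishes on $B$, and both $\langle f,1\rangle$ and $\langle f,\sigma\rangle$ are $o(1)$, then $\langle f,\mathcal Lf\rangle\ge(1-\epsilon)\Lambda_x$ for large $n$.*

For $x=0$ the set $B$ is empty.

**Theorem 3.6.** *If $K=n^{x+o(1)}$ and $K\ge3$, then $\lambda_K/\Lambda_x\to1$.*

## 4 Spectral clustering succeeds exactly when the blocks lie below the trees.

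**Definition 4.1.** The **signal level** is
$$\mu=2\eta\Big(1-\frac{2}{d(1+\xi)}\Big).$$

The number $d(1+\xi)$ is the limiting mean degree of the giant component. It exceeds $2$, because $d=\log(1/\xi)/(1-\xi)>2/(1+\xi)$. Hence $\mu=\Theta(\eta)$ and $\mu\le1$.

The Laplacian of the expected adjacency matrix has second eigenvalue $2\eta$. The extra factor in $\mu$ arises because an eigenvector can spread its jump over the neighborhood of each crossing edge.

Let $R_z=z(z+\mathcal L)^{-1}$ for $z>0$. This is a reversible Markov operator, so it contracts both $\|\cdot\|_1$ and the maximum norm. On bounded functions it sees the blocks and not the trees.

**Proposition 4.2.** *Let $\min(\mu,\Lambda_x)\le z\le\Lambda_x$. If $\max|f|=O(1)$ and $\langle f,1\rangle=0$, then*
$$\Big\|R_zf-\frac z{z+1}f-\Big(\frac z{z+\mu}-\frac z{z+1}\Big)\langle f,\sigma\rangle\sigma\Big\|\to0 .$$

The next two theorems are the main results.

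**Theorem 4.3.** *In both regimes,*
$$\lambda_2=(1+o(1))\min(\mu,\Lambda_0).$$
*Moreover, let $K=n^{x+o(1)}$ and $K\ge2$. Then $\mathrm{ov}_K\to1$ if $\limsup\mu/\Lambda_x<1$, and $\mathrm{ov}_K\to0$ if $\liminf\mu/\Lambda_x>1$.*

**Theorem 4.4.** *If $\limsup\mu/\Lambda_0<1$, spectral clustering misclassifies $o(n)$ nodes of $\mathcal C$. If $\liminf\mu/\Lambda_0>1$, one of its two clusters has $o(n)$ nodes.*

Thus, away from the threshold itself, there is no phase of partial recovery.

## 5 Examples

**Erdős–Rényi graphs.** Take $\eta=\frac12$. For fixed $d>1$, the random walk on the giant component has
$$1/\lambda_2=(1+o(1))\,\log^2n/\kappa(d)^2 .$$
For instance $\kappa(2)\approx0.64$, whereas paths alone would give $1.45$. For $1\ll d\ll\log n$, the gap is $(1+o(1))\pi^2d^2/(8\log^2n)$. For $d=c\log n$ with $\frac1{g+1}<c<\frac1g$, it tends to $1-\cos\frac\pi{2g}$.

**Blockmodels of constant degree.** The critical fraction of crossing edges is
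$$\eta_*=\frac{d(1+\xi)}{2\,(d(1+\xi)-2)}\cdot\frac{\kappa(d)^2}{\log^2n}.$$
If $\eta=r\eta_*$ with $r>1$ fixed, the number of leading eigenvectors needed to capture the labels is $n^{1-r^{-1/2}+o(1)}$. At four times the threshold, the embedding already needs dimension $n^{1/2+o(1)}$.

**Blockmodels of logarithmic degree.** Let $p=\alpha\log n/n$ and $q=\beta\log n/n$, with $\alpha>\beta>0$. Spectral clustering succeeds when the contrast $(\alpha-\beta)/(\alpha+\beta)$ is above the following value, and fails when it is below.

| Range of $\alpha+\beta$ | Critical contrast |
|---|---|
| $(1,\infty)$ | $0$ |
| $(2/3,\,1)$ | $1/\sqrt2$ |
| $(1/2,\,2/3)$ | $\sqrt3/2$ |
| $(2/(g+1),\,2/g)$ | $\cos(\pi/2g)$ |

## 6 Discussion

Below the connectivity threshold, spectral clustering is governed by the rarest trees in the graph. At constant degree it tolerates only a fraction $\Theta(\log^{-2}n)$ of crossing edges. Adding $n^{o(1)}$ further eigenvectors does not move the threshold for $\mathrm{ov}_K$.

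Three cases are not covered: the critical windows, the limit $d\to1$, and models with more blocks. Also, Theorem 4.4 concerns 2-means. A rounding rule that uses only the signs or the order of the entries of $v_2$ can exploit entries that are negligible in norm, so it may have a different threshold.

## 7 Appendix

### 7.1 Preliminaries

It suffices to prove each limit along a further subsequence of any given subsequence. So we assume that $d$ converges in $(1,\infty]$ and that $\eta\to\eta_\infty\in[0,\frac12]$. Along a further subsequence, any countable collection of whp statements holds almost surely for all large $n$. We may therefore reason about a deterministic sequence of graphs when convenient.

We write $f\approx h$ on a set if $|f-h|=o(1)$ uniformly outside $o(n)$ of its nodes.

**Fact 7.1.** *The following hold whp.*

*(a) $|\mathcal C|=\Theta(n)$, $\mathrm{vol}(\mathcal C)=\Theta(dn)$, all other components have $o(n)$ nodes, and $\sum_i\deg(i)^6=O(d^6n)$. If $d\to\infty$, then $|\mathcal C|=n-o(n)$ and at most $ne^{-d/10}$ nodes have degree below $d/2$. In particular, a subset of $\mathcal C$ has $o(n)$ nodes if and only if it has $\omega$-measure $o(1)$.*

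*(b) If $\eta\to0$, then $|\mathcal C_\pm|=(1-\xi)n/2+o(n)$ and $\mathrm{vol}(\mathcal C_\pm)=(1-\xi^2)dn/2+o(dn)$. If also $d$ is bounded, then $G$ has $(\xi-d\xi^2/2)n+o(n)$ components. In that case, for any $M\to\infty$, all but $o(n)$ nodes outside $\mathcal C$ lie in components with at most $M$ nodes and no crossing edge.*

*(c) Let $U=\mathcal C$ if $\eta_\infty>0$, and let $U$ be either of $\mathcal C_\pm$ if $\eta\to0$. If $S\subset\mathcal C$ and $|\partial S|=o(dn)$, then $\min(|U\cap S|,|U\setminus S|)=o(n)$.*

These facts are standard. The degree bounds follow from the Chebyshev and Chernoff inequalities. The rest splits into three cases.

- For bounded $d$ and $\eta_\infty>0$, use [3, Theorems 3.1, 3.6 and 3.9]. They show that there is a unique component of linear size, and that for each $\epsilon>0$ there is $\delta>0$ such that whp deleting any $\delta n$ edges shrinks it by at most $\epsilon n$ nodes.
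- For bounded $d$ and $\eta\to0$, apply the same results and the classical counts for $G(n,d/n)$ [10] to each block. Then add the crossing edges. There are $o(n)$ of them, and whp one joins the two giant components.
- For $d\to\infty$, a Chernoff bound and a union bound give $|\partial S|=\mathbb E|\partial S|+o(dn)$ for all $S$ at once. The same holds inside each block, and again a crossing edge joins the two giant components.

**Lemma 7.2.** *If $\|f\|=O(1)$ and $\mathcal E(f)=o(dn)$, then there are bounded numbers $\alpha_\pm$ with $f\approx\alpha_\pm$ on $\mathcal C_\pm$. The approximation also holds in $\|\cdot\|_1$. If $\eta_\infty>0$, one can take $\alpha_+=\alpha_-$.*

*Proof.* Let $\alpha$ be a median of $f$ on the set $U$ of Fact 7.1(c), and fix $\epsilon>0$. Then
$$\int_\alpha^{\alpha+\epsilon}|\partial\{f>t\}|\,dt\le\sqrt{|E|\,\mathcal E(f)}=o(dn).$$
So one of these level sets has boundary $o(dn)$. It contains at most half of $U$, hence only $o(n)$ nodes of $U$. The same argument applies to $-f$, so $f\approx\alpha$ on $U$. The exceptional set has $\omega$-measure $o(1)$. This and $\|f\|=O(1)$ bound $\alpha$, and Cauchy–Schwarz gives the claim in $\|\cdot\|_1$. ∎

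We also use two counting estimates. Let $m\le n/2$. By placing nodes one at a time, the expected number of embeddings in $G$ of a labelled tree on $m$ nodes lies between
$$n\,\big(d(1-2m/n)\big)^{m-1}\quad\text{and}\quad n\,d^{m-1}.\tag{7.1}$$
Each rooted subtree of $G$ on $m$ nodes arises from exactly $m!$ pairs of a labelled rooted tree and an embedding.

For a fixed set $W$ of $m$ nodes, $|\partial W|$ is independent of the edges inside $W$ and has mean at least $dm(1-2m/n)$. Markov's inequality for $\rho^{|\partial W|}$, with $0<\rho<1$, gives
$$\mathbb P(|\partial W|\le\rho dm)\le\exp\{-dm\,(1-2m/n-\rho\log(e/\rho))\}.\tag{7.2}$$

### 7.2 Proof of Lemma 3.1

Regard one boundary edge at the root as its parent edge, and let $b(i)$ count the other boundary edges at $i$. With Euclidean norms,
$$\sum\deg f^2=|f|^2+|f^\uparrow|^2+|\sqrt b f|^2,\qquad\mathcal E(f)=|f-f^\uparrow|^2+|\sqrt bf|^2 .$$
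The vectors $(f,f^\uparrow,\sqrt bf)$ and $(f,f,0)$ are at distance $\mathcal E(f)^{1/2}$. Hence $(\sum\deg f^2)^{1/2}$ and $\sqrt2|f|$ differ by at most $\mathcal E(f)^{1/2}$. Since $\mathcal E(f)\ge|f-f^\uparrow|^2$, with equality for dangling sets, both comparisons with $\ell(T)$ follow.

The term $|\sqrt bf|^2$ is added to both the numerator and the denominator of the Rayleigh quotient, and the cosine bound is at most one. So it suffices to prove that bound for $b=0$.

Let $f>0$ be the minimizer. Summing its eigenvalue equation over the descendants of $i$ shows that $f(i)>f^\uparrow(i)$. Number the nodes $1,\dots,m$ by increasing $f$, and put $f(0)=0$. Then $f^\uparrow(i)\le f(i-1)\le f(i)$. Replacing $f^\uparrow(i)$ by $f(i-1)$ does not increase the numerator or decrease the denominator, and it turns the tree into a path. The path has the positive eigenvector $\sin(\pi i/2m)$, with eigenvalue $1-\cos(\pi/2m)$. ∎

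### 7.3 Proof of Theorem 3.2

The trees on $m$ nodes have total weight
$$w(m)=m^{m-1}e^{-am}/m!\le e^{-(a-1)m}.$$
Also $\pi(a-1)/\sqrt8\le\kappa\le\pi a/\sqrt8$. So for large $C$, the trees with more than $CL$ nodes have weight $O(e^{-2\kappa L})$, and the two versions of the theorem are equivalent.

Let $M_T(u,v)$ be the number of common ancestors of $u$ and $v$, where a node is its own ancestor. The value $f(v)$ is the sum of $f-f^\uparrow$ over the ancestors of $v$. Therefore
$$\ell(T)^2=2\|M_T\|_{\rm op}.$$
This norm is monotone in the nonnegative entries of $M_T$.

Suppose first that $d\to\infty$, so that $\kappa\sim\pi a/\sqrt8$. Numbering the nodes in depth-first order gives $M_T(u,v)\le\min(u,v)$. Thus the path is the longest tree on $m$ nodes. Its length is $(\sqrt2\sin\frac\pi{4m+2})^{-1}\sim\sqrt8m/\pi$, and the paths on $m$ nodes have weight $e^{-am}$. Together with the bound on $w(m)$, this proves the theorem.

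Now let $d$ be bounded. Weights decrease in $a$ and $\kappa$ is continuous in $a$, so we may take $a>1$ fixed.

**Step 1: strings.** A *string* is a sequence $(m_1,\dots,m_k)$ of positive integers. Its weight is $\prod w(m_i)$, and we set
$$\Gamma=\max_{f\ne0,\ f_0=0}\frac{\sum_i m_if_i^2}{\sum_i(f_i-f_{i-1})^2}.$$
Let $Z^*(L)$ be the total weight of the strings with $2\Gamma\ge L^2$.

The condition $2\Gamma\ge L^2$ says that the form $\sum(f_i-f_{i-1})^2-2L^{-2}\sum m_if_i^2$ is not positive definite. Eliminate its variables from the far end, using
$$\min_s\{(s-t)^2-Xs^2\}=-\frac{X}{1-X}\,t^2\qquad(X<1).$$
In Steps 1 to 3, we index the string in this reversed order. The pivots are $1-y_j/L$, where
$$y_0=0,\qquad y_j=\frac{2m_j}L+\frac{y_{j-1}}{1-y_{j-1}/L}.\tag{7.3}$$
Thus $2\Gamma\ge L^2$ if and only if the recursion reaches a value $y_j\ge L$.

**Step 2: a change of measure.** For $y\ge0$, let $\theta(y)>0$ be the unique solution of
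$$2\theta+\theta y^2+e^{-\theta y^2}=a .$$
The function $\theta$ is continuous and decreases to zero, and $\theta(y)y^2\le a$.

Recall that $\sum_m m^{m-1}(ue^{-u})^m/m!=u$ for $0\le u\le1$. For $u=e^{-\theta y^2}$ we have $ue^{-u}=e^{2\theta-a}$. Hence
$$P_y(m)=w(m)\,e^{\theta(y)(2m+y^2)}$$
is a probability distribution on the positive integers, and $P_y(m)\le e^aP_0(m)$.

Substitute $t=y\sqrt{\theta(y)}$. Then $2\theta=a-t^2-e^{-t^2}$ and $\theta\,dy=2\sqrt\theta\,dt-d(t\sqrt\theta)$. The boundary terms vanish, so
$$\int_0^\infty\theta(y)\,dy=\kappa.\tag{7.4}$$

**Step 3: the weight of long strings.** Fix $Y>0$ and take $L>Y$. Draw $m_j$ from $P_{y_{j-1}}$, update by (7.3), and stop at the first $J$ with $y_J\ge Y$. Each step adds at least $2/L$, so $J\le YL/2+1$. The stopped strings have total weight $\mathbb Ee^{-\Sigma}$, where
$$\Sigma=\sum_{j\le J}\theta(y_{j-1})(2m_j+y_{j-1}^2).$$
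For $j\le J$, equation (7.3) gives
$$(L-Y)(y_j-y_{j-1})\le2m_j+y_{j-1}^2\le L(y_j-y_{j-1}).\tag{7.5}$$

Because $\theta$ decreases, (7.5) implies $\Sigma\ge(L-Y)\int_0^Y\theta$. Every string counted by $Z^*(L)$ begins with a stopped string. The possible continuations have finite total weight, since $\sum_mw(m)<1$. Letting $L\to\infty$ and then $Y\to\infty$, we obtain from (7.4) that
$$Z^*(L)\le e^{-(\kappa-o(1))L}.$$

For the lower bound, note that $\sup_yP_y(m>\sqrt L)\to0$. So with probability $e^{-o(L)}$, every $m_j$ with $j\le J$ is at most $\sqrt L$. On this event the increments of $y$ tend to zero uniformly, and (7.5) gives $\Sigma\le(\kappa+o(1))L$.

Append $\lceil L/Y\rceil$ terms equal to one, each of weight $e^{-a}$. While $y<L$, every step lowers $1/y$ by at least $1/L$, so the recursion reaches $L$. We have found strings with $2\Gamma\ge L^2$ and $\sum m_j=O(L)$, of total weight at least
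$$e^{-(\kappa+a/Y+o(1))L}.\tag{7.6}$$

**Step 4: from strings to trees.** A rooted tree with a marked node is the same as a sequence of rooted trees placed along the path from the root to the mark [14]. The marked trees whose pieces have sizes $m_1,\dots,m_k$, listed from the root, have total weight $\prod w(m_i)$.

Let $i(u)$ be the index of the piece containing $u$. The matrix with entries $\min(i(u),i(v))$ has norm $\Gamma$, and it is entrywise at most $M_T$. A tree has only $|T|$ possible marks. So (7.6), with $Y\to\infty$, proves the lower bound in the theorem.

For the upper bound, fix a small $\epsilon>0$, and let $\ell(T)\ge L$ and $|T|\le CL$. Since $\|M_T\|_{\rm op}\le|T|^2$, we have $|T|>\epsilon L$. The nodes with more than $\epsilon L$ descendants form a subtree that contains the root and has at most $C/\epsilon$ leaves. List its nodes $s_1,\dots,s_k$ in depth-first order.

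Form $T'$ by making $s_{i-1}$ the parent of $s_i$ for every $i\ge2$, and mark $s_k$. A parent changes only when $s_{i-1}$ is a leaf of the subtree. So at most $C/\epsilon$ parents change, and the map $T\mapsto(T',s_k)$ is $e^{o(L)}$-to-one.

With the pieces of $T'$,
$$M_T(u,v)\le\min(i(u),i(v))+\epsilon L .$$
Indeed, a common ancestor $s_j$ has $j\le\min(i(u),i(v))$, and the remaining common ancestors lie in one branch with at most $\epsilon L$ nodes. Hence the string of $T'$ satisfies $2\Gamma\ge(1-2C\epsilon)L^2$. The weight of the trees under consideration is therefore at most $e^{o(L)}Z^*(L\sqrt{1-2C\epsilon})$. Let $\epsilon\to0$. ∎

### 7.4 Proof of Proposition 3.4

**Lemma 7.3.** *Let $\mathcal T$ be a family of trees with $O((\log n)/d)$ nodes. Suppose that $nZ(\mathcal T)\ge n^y$ for a fixed $y>0$. Then whp $\mathcal C$ contains $n^{y-o(1)}$ disjoint, pairwise non-adjacent dangling copies of members of $\mathcal T$.*

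In the sublogarithmic regime, take $L=((1+\epsilon/2)\Lambda_x)^{-1/2}$ and $\mathcal T=\{\ell(T)\ge L,\ |T|\le CL\}$. Theorem 3.2 gives
$$nZ(\mathcal T)=n^{1-(1-x)(1+\epsilon/2)^{-1/2}+o(1)},$$
and the limiting exponent exceeds $x$. Lemmas 7.3 and 3.1 prove the proposition.

In the logarithmic regime with $g\ge2$, take the paths on $g$ nodes. Then $nZ(\mathcal T)=n^{1-gc+o(1)}$ and $1-gc>x$, so the same lemmas apply. If $g=1$, use the singletons of an independent set in $\mathcal C$. Each has $\lambda(W)=1$, and Turán's theorem provides $n^{1-o(1)}$ of them. ∎

*Proof of Lemma 7.3.* Put $\zeta=1/\log n$, and write $G=G'\cup G''$ with independent parts. Here $G'$ is the blockmodel with mean degree $(1-\zeta)d$. The edge probabilities of $G''$ are between $\zeta$ and $2\zeta$ times those of $G$.

Let $X$ count the components of $G'$ that are copies of members of $\mathcal T$ for some choice of root. An embedded tree on $m$ nodes is a component with probability at least $(1-o(1))e^{-dm}$. So (7.1) gives $\mathbb EX\ge n^{y-o(1)}$.

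Two distinct overlapping sets cannot both be components. For disjoint sets, the joint probability is $1+o(1)$ times the product, because the only shared requirement is that no edge runs between them. Chebyshev's inequality gives $X\ge n^{y-o(1)}$ whp.

Condition on $G'$. Its largest component $\mathcal C'$ has $\Theta(n)$ nodes, and whp it lies in $\mathcal C$. For each of the $X$ trees, consider the event that exactly one edge of $G''$ touches it and that this edge joins its root to $\mathcal C'$. The probability is at least $|\mathcal C'|\,\zeta q\,e^{-O(\zeta dm)}=n^{-o(1)}$. Pairwise joint probabilities are again $1+o(1)$ times the products. A second use of Chebyshev's inequality finishes the proof. ∎

### 7.5 Proof of Proposition 3.5 in the sublogarithmic regime

Here $\Lambda_x\to0$. Put $\beta=\Lambda_x^{1/4}$, and call a connected set $W$ *thin* if $0<|\partial W|\le\beta\,\mathrm{vol}(W)$. The first lemma below sharpens the co-area argument behind Cheeger's inequality. The second is a count of connected sets, of the kind used in [12, 2].

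**Lemma 7.4.** *Let $h\ge0$ be nonzero and supported on a proper subset of $\mathcal C$. Suppose that $\langle h,\mathcal Lh\rangle\le\lambda\|h\|^2$ with $\lambda\le\Lambda_x$. Then the support of $h$ contains a thin set $W$ with $\lambda(W)\le(1+o(1))\lambda$.*

**Lemma 7.5.** *There is $\delta>0$ such that whp every thin set with at most $\delta n$ nodes induces a tree with $O((\log n)/d)$ nodes. For any family $\mathcal T$, those that belong to $\mathcal T$ for some choice of root cover at most $n^{1+o(1)}Z(\mathcal T)$ nodes whp.*

Take $L=((1-\epsilon/2)\Lambda_x)^{-1/2}$. Let $B$ be the union of the thin trees in Lemma 7.5 that have length at least $L$ for some root. By Theorem 3.2,
$$|B|\le n^{1-(1-x)(1-\epsilon/2)^{-1/2}+o(1)}\le n^{x-\epsilon'}.$$

Suppose that $f$ satisfies the hypotheses of the proposition but $\langle f,\mathcal Lf\rangle<(1-\epsilon)\Lambda_x$. Lemma 7.2 and the two orthogonality conditions give $f\approx0$. So for some $t=o(1)$, the function $h=(|f|-t)_+$ is supported on $o(n)$ nodes, none of them in $B$. It satisfies $\|h\|\ge1-t$ and $\mathcal E(h)\le\mathcal E(f)$.

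Lemma 7.4 finds a thin set $W$ in the support of $h$ with $\lambda(W)\le(1-\epsilon+o(1))\Lambda_x$. By Lemma 7.5 it is a tree, and by Lemma 3.1 its length is at least $\lambda(W)^{-1/2}-1\ge L$. Hence $W\subset B$, a contradiction. ∎

*Proof of Lemma 7.4.* Consider the connected components of the sets $\{h>t\}$, $t\ge0$. Any two of them are either nested, or disjoint and non-adjacent. Let $W_1,W_2,\dots$ be the maximal thin ones, and let $t_j$ be the smallest level at which $W_j$ is a component.

Put $h_j=(h-t_j)1_{W_j}$ and $r=h-\sum_jh_j$. Outside neighbors of $W_j$ have $h\le t_j$, so $\sum_j\mathcal E(h_j)\le\mathcal E(h)$.

If $r(i)>t$, then the component of $\{h>t\}$ containing $i$ is not thin, by maximality. Therefore
$$\begin{aligned}\sum_i\deg(i)r(i)^2&=\int_0^\infty2t\,\mathrm{vol}\{r>t\}\,dt\le\frac1\beta\int_0^\infty2t\,|\partial\{h>t\}|\,dt\\&=\frac1\beta\sum_{\{i,j\}\in E}|h(i)^2-h(j)^2|\le\frac{\sqrt{2\lambda}}\beta\sum_i\deg(i)h(i)^2 .\end{aligned}$$
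The last step is Cauchy–Schwarz. Thus $\|r\|=o(\|h\|)$ and $\sum_j\|h_j\|^2=(1-o(1))\|h\|^2$. So some $h_j$ has Rayleigh quotient at most $(1+o(1))\lambda$. ∎

*Proof of Lemma 7.5.* A set of $m\le n/4$ nodes spans more than $3dm$ edges with probability at most $(em/3n)^{3dm}\le(m/n)^{3m}$. Since $\sum_{m\le n/4}(em^2/n^2)^m\to0$, whp no such set exists. A thin set of $m\le n/4$ nodes then satisfies
$$1\le|\partial W|\le12\beta dm.\tag{7.7}$$

By (7.1) and (7.2), the expected number of sets of $m$ nodes that satisfy (7.7) and have a rooted spanning tree in $\mathcal T$ is at most
$$n\,Z\{T\in\mathcal T:|T|=m\}\,\exp\{dm(2m/n+o(1))\}.\tag{7.8}$$
We have $a-1\ge2c_0d$ for a constant $c_0>0$. For small $\delta$ and $m\le\delta n$, the bound (7.8) for the family of all trees is therefore at most $ne^{-c_0dm}$. So whp $m=O((\log n)/d)$.

Requiring one more edge inside $W$ multiplies the bound by at most $m^2d/n$. The sum of $dm^2e^{-c_0dm}$ over the range $dm\ge1/(12\beta)$ allowed by (7.7) tends to zero. So whp these sets induce trees.

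Finally, for $m=O((\log n)/d)$ the exponential in (7.8) is $n^{o(1)}$. Markov's inequality gives the last claim. ∎

### 7.6 Proof of Proposition 4.2 in the sublogarithmic regime

For bounded $f$, the function $R_zf$ is bounded and has the same mean as $f$. Also $\langle R_zf,\mathcal LR_zf\rangle\le z\|f\|^2=o(1)$, so Lemma 7.2 applies to it.

If $\eta_\infty>0$ and $f$ has mean zero, this gives $\|R_zf\|\to0$. The other terms in the proposition vanish too, since $z/\mu\to0$.

Now assume $\eta\to0$, and put
$$\tau=\eta d,\qquad\gamma=1-\xi^2-\frac{2(1-\xi)}d,\qquad b=\frac{1-\xi}{1-\xi+2\gamma}.$$
Then $\mu=2\eta\gamma/(1-\xi^2)$, $(1-\xi)(1-b)=2b\gamma$, and $b=\Theta(1)$.

**Lemma 7.6.** *The solution of $(D-A)u=\tau(\sigma-u)$ satisfies $|u|\le1$ and $u\approx b\sigma$ on $\mathcal C$.*

Let $\psi=R_z\sigma$. Its mean is $o(1)$, so $\psi\approx\varphi\sigma$ for some bounded $\varphi$. It solves $(D-A)\psi=zD(\sigma-\psi)$. The symmetry of $D-A$ gives
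$$z\sum_{\mathcal C}\deg\cdot\,u\,(\sigma-\psi)=\tau\sum_{\mathcal C}\psi\,(\sigma-u).$$
By Lemma 7.6 and Fact 7.1(b), this reads
$$z\,b(1-\varphi)(1-\xi^2)dn=2\tau\varphi b\gamma n+o(zdn+\tau n).$$
Hence $z(1-\varphi)=\mu\varphi+o(z+\mu)$, that is, $\varphi=z/(z+\mu)+o(1)$.

For bounded $f$ of mean zero, we have $R_zf\approx\varphi'\sigma$, where
$$\varphi'=\langle R_zf,\sigma\rangle+o(1)=\langle f,\psi\rangle+o(1)=\varphi\langle f,\sigma\rangle+o(1).$$
Since $z/(z+1)\to0$, the proposition follows. ∎

*Proof of Lemma 7.6.* Let $H=(D-A+\tau I)^{-1}$, on all $n$ nodes. It has nonnegative entries and row sums $1/\tau$. So $u=\tau H\sigma$ satisfies $|u|\le1$. Note that $\tau=n^{o(1)}$ and $1/\tau\le n^{o(1)}$.

For a pair $e=\{i,j\}$ with edge probability $p_e$, put $\chi_e=\delta_i-\delta_j$ and $\gamma_e=(1+\chi_e^\top H\chi_e)^{-1}$. Inserting an absent edge $e$ replaces $H$ by $H-\gamma_eH\chi_e\chi_e^\top H$. This has four consequences.

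- The difference $u(i)-u(j)$ is multiplied by $\gamma_e$.
- The new value of $1-\chi_e^\top H\chi_e$ is $\gamma_e$.
- The diagonal of $H$ changes by at most $1/\tau$ in total, since the update has rank one and lies between $0$ and $H$.
- The number $\sigma^\top u$ changes by at most $4/\tau$.

For any bounded graph functional $F$, independence of the edges gives
$$\mathbb E[A_eF(G-e)]=p_e\,(\mathbb EF(G)+O(p_e)).\tag{7.9}$$
By the Efron–Stein inequality, a functional that changes by at most $\Delta$ per edge has variance at most $\Delta^2dn$.

**Step 1: pairs inside a block.** As in Foster's theorem [11],
$$\sum_{e\in E}(1-\chi_e^\top H\chi_e)=|E|-n+\tau\operatorname{tr}H.\tag{7.10}$$
We claim that the expectation of the right side is $\gamma dn/2+o(dn)$. For $d\to\infty$ this is clear, since $0\le\tau\operatorname{tr}H\le n$ and $\gamma\to1$.

For bounded $d$ we have $\tau\to0$, and we use Lück's integrality argument [18]. The product of the nonzero eigenvalues of $D-A$ is a positive integer, and those above one have product at most $e^{2|E|}$. So at most $4|E|/\log(1/\tau)=o(n)$ eigenvalues lie in $(0,\sqrt\tau]$. Thus $\tau\operatorname{tr}H$ is the number of components plus $o(n)$, and Fact 7.1(b) gives the claim.

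Apply (7.9) to the left side of (7.10). Crossing pairs contribute only $O(\eta dn)$. So the average of $\mathbb E\gamma_e$ over pairs inside a block is $\gamma+o(1)$.

**Step 2: crossing pairs.** The average entry of $H$ is $1/(\tau n)=o(1)$. In averages we may therefore replace $\gamma_e$ by
$$\frac1{1+H_{ii}+H_{jj}}=\int_0^\infty e^{-t}e^{-tH_{ii}}e^{-tH_{jj}}\,dt .$$
Let $F_\pm(t)$ be the average of $e^{-tH_{ii}}$ over $V_\pm$. One edge changes it by at most $2t/(\tau n)$, so its variance tends to zero. By symmetry, $\mathbb EF_+=\mathbb EF_-$. Hence $\mathbb EF_+F_--\mathbb EF_+^2\to0$ for every $t$. By dominated convergence, the average of $\mathbb E\gamma_e$ over crossing pairs is also $\gamma+o(1)$.

Pairs with an endpoint outside $\mathcal C$ contribute $o(1)$ to this average. For $d\to\infty$ there are only $o(n^2)$ such pairs. For bounded $d$, all but $o(n)$ nodes outside $\mathcal C$ lie in components of size at most $\tau^{-1/2}$, where $H_{ii}\ge\tau^{-1/2}\to\infty$.

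**Step 3: the amplitude.** We have $\mathcal E(u)=\tau u^\top(\sigma-u)=o(dn)$ and $\sum_{\mathcal C}u=\sum_{\mathcal C}\sigma=o(n)$. Lemma 7.2 gives $u\approx b'\sigma$ on $\mathcal C$ for some $b'\in[-1,1]$. On components without crossing edges, $u=\sigma$. Therefore
$$\sigma^\top u/n=(1-\xi)b'+\xi+o(1).$$
The left side has variance $o(1)$, so $b'$ may be taken deterministic.

Multiplying the equation for $u$ by $\sigma^\top$ gives
$$2\sum_{i\in V_+,\,j\in V_-}A_{ij}\,(u(i)-u(j))=\tau(n-\sigma^\top u).$$
By (7.9) and Step 2, the expectation of the left side is
$$2q\sum_{i\in V_+,\,j\in V_-}\mathbb E\big[\gamma_{\{i,j\}}(u(i)-u(j))\big]+o(\tau n)=(2b'\gamma+o(1))\,\tau n .$$
The expectation of the right side is $((1-\xi)(1-b')+o(1))\,\tau n$. Hence $b'=b+o(1)$. ∎

### 7.7 Proof of Propositions 3.5 and 4.2 in the logarithmic regime

Choose $c'<c$ with $(g+1)c'>1-x$. Let $Q$ be the set of nodes of $\mathcal C$ with degree at most $\rho d$, where $\rho>0$ is a small constant.

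Fix $k$. By (7.2), $k$ given nodes all have degree at most $\rho d$ with probability at most $n^{-c'k}$. This remains true after conditioning on the presence of a bounded number of edges. So the following expected counts hold.

- There are at most $n^{1-c'k+o(1)}$ subtrees on $k$ nodes inside $Q$.
- There are at most $n^{-c'k+o(1)}$ cycles on $k$ nodes inside $Q$.
- There are at most $n^{1-c'k+o(1)}$ nodes with $k$ or more neighbors in $Q$.

Hence whp $|Q|=o(n)$, the set $Q$ induces a forest with components of bounded size, and every node has $O(1)$ neighbors in $Q$. Moreover, the union $B$ of the components of this forest with more than $g$ nodes satisfies $|B|\le n^{x-\epsilon'}$.

Split $N=D^{-1/2}AD^{-1/2}$ into blocks according to $Q$ and $Q'=\mathcal C\setminus Q$. For Euclidean unit vectors $s$ on $Q$ and $t$ on $Q'$, Cauchy–Schwarz over the edges $ij$ between the two sets gives
$$|s^\top Nt|^2\le\sum_{ij}\frac{s_i^2}{\deg(i)}\cdot\sum_{ij}\frac{t_j^2}{\deg(j)}=O(1/d).$$

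For the block on $Q'$ we use [17, Theorem 5.2]: if edges are independent with probabilities $O(d/n)$ and $d=\Omega(\log n)$, then $\|A-\mathbb EA\|_{\rm op}=O(\sqrt d)$ whp. Degrees on $Q'$ exceed $\rho d$. So this block is within $o(1)$ of
$$\frac dn\,D^{-1/2}\big(11^\top+(1-2\eta)\sigma\sigma^\top\big)D^{-1/2}.$$
We have $\sum_i(\deg(i)-d)^2=o(d^2n)$. Hence both $\sqrt{d/n}\,D^{-1/2}1_{Q'}$ and $D^{1/2}1/\sqrt{\mathrm{vol}(\mathcal C)}$ are within $o(1)$ of the constant vector $1/\sqrt n$ in Euclidean norm. It follows that $\langle\sigma,1\rangle=o(1)$ and that, uniformly in $f$,
$$\mathcal Lf=f-P_Qf-\langle f,1\rangle-(1-2\eta)\langle f,\sigma\rangle\sigma+o(\|f\|),\tag{7.11}$$
where $P_Q$ is the restriction of $D^{-1}A$ to $Q\times Q$.

If $f$ vanishes on $B$, apply Lemma 3.1 to the remaining components of the forest. This gives $\langle f,P_Qf\rangle\le\cos(\pi/2g)\|f\|^2$. With (7.11), it proves Proposition 3.5.

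For Proposition 4.2, put
$$\psi=\frac z{z+1}f+\Big(\frac z{z+\mu}-\frac z{z+1}\Big)\langle f,\sigma\rangle\sigma .$$
This function is bounded and $\omega(Q)=o(1)$, so $\|P_Q\psi\|=o(1)$. Since $\mu=2\eta+o(1)$, substituting $\psi$ into (7.11) gives $(z+\mathcal L)\psi=zf+o(1)$. Here $z$ is bounded away from zero, so $\psi=R_zf+o(1)$. ∎

### 7.8 Proof of Theorems 3.6 and 4.3

The minimizers of $\lambda(W)$ for the sets in Proposition 3.4 have disjoint, non-adjacent supports. As in [23], they serve as test functions, and they give $\lambda_K\le(1+\epsilon)\Lambda_x$.

For large $n$ we have $K\ge|B|+3$. So the span of $v_1,\dots,v_K$ contains a unit vector that vanishes on $B$ and is orthogonal to $1$ and $\sigma$. Proposition 3.5 gives $\lambda_K\ge(1-\epsilon)\Lambda_x$. This proves Theorem 3.6.

Next apply Proposition 4.2 to $\bar\sigma=\sigma-\langle\sigma,1\rangle$. If $\eta\to0$ or the regime is logarithmic, then $\langle\sigma,1\rangle=o(1)$. In the remaining case $z/(z+\mu)\to0$. Either way $\|R_z\bar\sigma-\frac z{z+\mu}\bar\sigma\|\to0$, which says
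$$\sum_{k\ge2}\langle v_k,\sigma\rangle^2\Big(\frac z{z+\lambda_k}-\frac z{z+\mu}\Big)^2\to0.\tag{7.12}$$

Take $z=\Lambda_x$, and recall that $\lambda_{K+1}\sim\Lambda_x$. If $\liminf\mu/\Lambda_x>1$, the squared bracket is bounded below for $k\le K$, so $\mathrm{ov}_K\to0$. If $\limsup\mu/\Lambda_x<1$, it is bounded below for $k>K$. In that case also $\langle\sigma,1\rangle=o(1)$, so $\mathrm{ov}_K\to1$.

It remains to find $\lambda_2$. Assume that $\mu/\Lambda_0$ converges in $[0,\infty]$. If the limit is below one, then $\langle v_2,\sigma\rangle^2\to1$, and (7.12) with $z=\mu$ gives $\lambda_2\sim\mu$.

If the limit is at least one, suppose that $\lambda_2\le(1-2\epsilon)\Lambda_0$. Then (7.12) with $z=\Lambda_0$ gives $\langle v_2,\sigma\rangle\to0$, which contradicts Proposition 3.5 with $x=0$. Since $\lambda_2\le\lambda_3\sim\Lambda_0$, we conclude that $\lambda_2\sim\Lambda_0$. ∎

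### 7.9 Proof of Theorem 4.4

Let $\nu$ be the uniform distribution on $\mathcal C$, and put $z=\Lambda_0$. The 2-means objective refers to $\nu$, while Theorem 4.3 refers to $\omega$.

**Success.** After a change of sign, $\|v_2-\sigma\|\to0$. We claim that the same holds in $L^2(\nu)$. For bounded $d$ this is immediate, since $\nu=O(\omega)$. For $d\to\infty$, only the nodes of degree below $d/2$ need attention.

The ratio $(z+\lambda_2)/(z+\lambda_3)$ is bounded away from one. So for some $k=O(\log d)$,
$$\langle v_2,\sigma\rangle\,v_2=(1+\lambda_2/z)^kR_z^k\bar\sigma+r,\qquad\|r\|\le1/d .$$
The first term is bounded pointwise by $d^{O(1)}$, and the low-degree nodes have $\nu$-measure $O(e^{-d/10})$. Also $\mathbb E_\nu r^2=O(d\|r\|^2)=o(1)$. The claim follows.

The partition $\{\mathcal C_+,\mathcal C_-\}$ therefore has 2-means cost $o(n)$, and so does an optimal partition. Thus $\sigma$ is within $o(1)$ in $L^2(\nu)$ of a function that is constant on each returned cluster. Since $\nu(\mathcal C_\pm)\to\frac12$, the clusters agree with the blocks outside $o(n)$ nodes.

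**Failure.** Let $h$ be $v_2$, shifted and scaled so that $\mathbb E_\nu h=0$ and $\mathbb E_\nu|h|=1$. An optimal cluster $S$ maximizes
$$\frac{(\mathbb E_\nu h1_S)^2}{\nu(S)(1-\nu(S))}.$$
Suppose that both clusters have $\Theta(n)$ nodes along a subsequence. Then the maximum is $O(1)$. Comparing with the sets $\{h>t\}$ and $\{h<-t\}$ gives $\nu(|h|>t)=O(t^{-2})$. So $h$ is bounded in $L^{3/2}(\nu)$.

This has two consequences. First, Hölder's inequality and the sixth moment bound in Fact 7.1(a) show that $h$ is bounded in $L^{5/4}(\omega)$. Second, since $\mathbb E_\nu h_+=\mathbb E_\nu h_-=\frac12$, the sets $\{h>\frac14\}$ and $\{h<-\frac14\}$ both have $\Theta(n)$ nodes. Hence $\|h-\langle h,1\rangle\|_1=\Theta(1)$, and $v=v_2/\|v_2\|_1$ is bounded in $L^{5/4}(\omega)$.

For any fixed $\epsilon>0$, truncating and recentering gives $v=f+r$, where $f$ is bounded, $\langle f,1\rangle=0$ and $\|r\|_1\le\epsilon$. Proposition 4.2 and $\mu\le1$ give $\|R_zf\|_1\le\frac z{z+\mu}\|f\|_1+o(1)$. Therefore
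$$\frac z{z+\lambda_2}=\|R_zv\|_1\le\frac z{z+\mu}+2\epsilon+o(1).$$
The left side tends to $\frac12$ by Theorem 4.3, while $\limsup z/(z+\mu)<\frac12$. For small $\epsilon$ this is a contradiction. ∎
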